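\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\dn}[1]{{\downarrow_{#1}}}
\newcommand{\GX}{\textup{Reg-GXPath}}
\newcommand{\SUB}{\textup{$\exists$SUBSET-REPAIR}}
\newcommand{\SUP}{\textup{$\exists$SUPERSET-REPAIR}}
\newcommand{\rmark}{{\dashv}}
\newcommand{\problembox}[3]{\begin{center}\fbox{\begin{minipage}{32em}
\textsc{Problem}: #1\\ \textsc{Input}: #2\\ \textsc{Output}: #3
\end{minipage}}\end{center}}

\title{A short proof of the complexity classification\\ of set repairs for data-graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

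\begin{document}
\maketitle

\begin{abstract}
A graph database that violates its integrity constraints may be repaired by deleting or by adding as little as possible. Abriola, Cifuentes, Mart\'inez, Pardal and Pin classified the complexity of these two tasks for finite data-graphs and \GX{} constraints. We give a short, self-contained proof of their whole classification. One preservation lemma yields the polynomial-time algorithms for superset repairs under positive constraints, which apply when the set of data values is finite, when the constraints are fixed, or when all of them are node expressions. For the full language over a suitable finite set of edge labels, we derive the undecidability of the existence of a superset repair directly from the halting problem. Undecidability holds even for a single fixed node expression, which answers a question in their preprint.
\end{abstract}

\section{Introduction}

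Graph databases store information both in the links between objects and in the values that the objects carry. The language \GX{} \citep{LMV} can refer to both and can be evaluated in polynomial time, so it is a natural language for integrity constraints. When the constraints fail, one looks for a \emph{repair}, that is, a consistent database that is minimally different from the given one \citep{ABC}.

For instance, suppose that a course catalogue records that Databases requires Logic and that Logic requires Algebra, and that the relation \textsc{requires} is meant to be transitive. Deleting either edge gives a \emph{subset repair}. Adding an edge from Databases to Algebra gives a \emph{superset repair}. Other constraints force the addition of new nodes, and the main difficulty is to control how many of them are needed.

\citet{ACMPP} determined the complexity of finding both kinds of repairs. We collect their results, slightly strengthened, in one statement. Here $\Sigma_e$ and $\Sigma_n$ are the sets of edge labels and of data values, and \emph{positive} means free of negation and complement. All data-graphs, including repairs, are finite.

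\begin{theorem}\label{thm:main}
Let $G$ range over data-graphs and $R$ over finite sets of \GX{} constraints.
\begin{enumerate}
\item[(a)] Deciding whether $G$ has a non-empty subset repair is in NP. If $|\Sigma_e|\ge2$, it is NP-hard for one fixed positive path expression, and also for one fixed node expression of the full language.
\item[(b)] If $R$ consists of positive node expressions, then $G$ has a unique subset repair, computable in time polynomial in $|G|+|R|$.
\item[(c)] For some finite $\Sigma_e$, the existence of a superset repair is undecidable for a fixed set of path expressions, and also for one fixed node expression.
\item[(d)] If $R$ is positive, one can compute a superset repair, or report that there is none, in polynomial time in each of these cases: $\Sigma_n$ is finite; $R$ is fixed; $R$ consists of node expressions.
\item[(e)] If $\Sigma_n$ is infinite and the positive set $R$ is part of the input, the existence of a superset repair is NP-complete.
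\end{enumerate}
\end{theorem}

The contribution of this work is a simpler proof of Theorem~\ref{thm:main}:
\begin{itemize}
\item The original proof of (d) uses three structural inductions in addition to monotony, one of them on four simultaneous statements. We replace them with one induction that has a single non-routine case (Lemma~\ref{lem:map}).
\item The original proof of (c) consists of two reductions, which rest on undecidability theorems for consistent query answering and for description logics. We use neither theorem. We show instead that a path spelling a word can be repaired exactly when that word has finitely many descendants in a rewriting system (Lemma~\ref{lem:rewrite}).
\item Path constraints can be rewritten as one node constraint (Lemma~\ref{lem:node}), so (a) and (c) need only one reduction each. This also gives (c) for a \emph{fixed} node expression, a case listed as open in the preprint of \citet{ACMPP}.
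\end{itemize}
For (b) and (e), whose proofs were already short, we follow the original arguments. The only external facts we use are the NP-completeness of 3-SAT and the existence of a Turing machine with an undecidable halting problem.

Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:rep} proves Theorem~\ref{thm:main}, first for subset repairs and then for superset repairs. Section~\ref{sec:rel} identifies the sources of the ideas we use, and Section~\ref{sec:con} concludes.

\section{Definitions}\label{sec:def}

We work in the model of \citet{ACMPP}. The set $\Sigma_e$ is finite, the set $\Sigma_n$ is countable, and both are fixed and non-empty. If $\Sigma_n$ is infinite we identify it with $\mathbb N$, so that unused values are easy to produce. A \emph{data-graph} $G=(V,L,D)$ has a finite set $V=V_G$ of nodes, edge labels $L\colon V\times V\to\mathcal P(\Sigma_e)$, and data values $D\colon V\to\Sigma_n$. An \emph{edge} is a triple $(u,a,v)$ with $a\in L(u,v)$. We call $G$ \emph{complete} if $L(u,v)=\Sigma_e$ for all $u,v\in V$, including $u=v$.

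The \emph{path expressions} $\alpha,\beta$ and \emph{node expressions} $\varphi,\psi$ of \GX{} are
\begin{align*}
\alpha,\beta&::=\epsilon\mid\_\mid\dn a\mid\dn a^-\mid[\varphi]\mid\alpha.\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^*\mid\alpha^{n,m}\mid\overline\alpha,\\
\varphi,\psi&::=c^=\mid c^{\neq}\mid\varphi\wedge\psi\mid\varphi\vee\psi\mid\langle\alpha\rangle\mid\langle\alpha=\beta\rangle\mid\langle\alpha\neq\beta\rangle\mid\neg\varphi,
\end{align*}
with $a\in\Sigma_e$ and $c\in\Sigma_n$. An expression is \emph{positive} if the productions $\overline\alpha$ and $\neg\varphi$ are not used in it.

A path expression denotes a relation $\sem\alpha_G\subseteq V\times V$. The atoms $\epsilon$, $\_$, $\dn a$ and $\dn a^-$ denote the identity, the pairs joined by some edge, the pairs joined by an $a$-edge, and the converse of the latter. The test $[\varphi]$ denotes the identity on $\sem\varphi_G$. The other operators are composition, union, intersection, reflexive-transitive closure, the union of the $k$th powers for $n\le k\le m$, and complement in $V\times V$.

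A node expression denotes a set $\sem\varphi_G\subseteq V$. The Boolean connectives have their usual meaning and, for ${\bowtie}\in\{=,\neq\}$,
\begin{align*}
\sem{c^{\bowtie}}_G&=\{v: D(v)\bowtie c\},\\
\sem{\langle\alpha\rangle}_G&=\{v:(v,y)\in\sem\alpha_G\text{ for some }y\},\\
\sem{\langle\alpha\bowtie\beta\rangle}_G&=\{v:(v,y)\in\sem\alpha_G,\ (v,z)\in\sem\beta_G\text{ and }D(y)\bowtie D(z)\text{ for some }y,z\}.
\end{align*}
We abbreviate $\beta\cup\overline\alpha$ to $\alpha\Rightarrow\beta$. For a non-empty word $u=a_1\cdots a_k$, we write $\dn u$ for the concatenation of $\dn{a_1},\dots,\dn{a_k}$.

\paragraph{Consistency}
Let $R$ be a finite set of expressions. The data-graph $G$ is \emph{consistent}, written $G\models R$, if every node expression of $R$ denotes $V$ and every path expression of $R$ denotes $V\times V$. Thus the constraint $\alpha\Rightarrow\beta$ says that $\sem\alpha_G\subseteq\sem\beta_G$.

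\paragraph{Repairs}
We write $G\subseteq H$, and call $G$ a \emph{subset} of $H$ and $H$ a \emph{superset} of $G$, if all nodes and edges of $G$ belong to $H$ and the data values agree on $V_G$. The subset is \emph{induced} if it has all the edges of $H$ between its nodes.

\begin{definition}
A \emph{subset repair} of $G$ with respect to $R$ is a $\subseteq$-maximal consistent subset of $G$. A \emph{superset repair} is a $\subseteq$-minimal consistent superset of $G$.
\end{definition}

By finiteness, every consistent subset lies in a subset repair, and every consistent superset contains a superset repair.

\section{Computing repairs}\label{sec:rep}

Consistency can be checked in time polynomial in $|G|+|R|$ \citep{LMV}. Indeed, one evaluates the subexpressions bottom-up as Boolean matrices and vectors, computing $\alpha^{n,m}$ for $n\le m$ as $\alpha^n.(\epsilon\cup\alpha)^{m-n}$ by repeated squaring. We need two more elementary facts.

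\begin{lemma}[Monotony]\label{lem:mono}
If $G\subseteq H$ and $\eta$ is positive, then $\sem\eta_G\subseteq\sem\eta_H$.
\end{lemma}
\begin{proof}
The inclusion holds for atoms. Every positive operator preserves inclusions, since the data values of $G$ and $H$ agree on $V_G$.
\end{proof}

\begin{lemma}\label{lem:node}
The path constraints $\alpha_1,\dots,\alpha_k$ have the same consistent data-graphs, and hence the same repairs, as the single node constraint $\neg\langle\,\overline{\alpha_1\cap\dots\cap\alpha_k}\,\rangle$.
\end{lemma}
\begin{proof}
The node expression holds at $v$ exactly when $(v,w)$ satisfies every $\alpha_i$ for every node $w$.
\end{proof}

\subsection{Subset repairs}

The empty data-graph is always consistent, so the question is whether anything can be kept.

\problembox{\SUB}{A data-graph $G$ and a set of constraints $R$.}{Whether some subset repair of $G$ is non-empty.}

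\begin{theorem}\label{thm:subhard}
\SUB{} is in NP. For distinct labels $a,b$, it is NP-hard for the fixed constraint $\alpha=\dn a\cap(\dn b.\dn a)$, and for the fixed constraint $\neg\langle\overline\alpha\rangle$.
\end{theorem}
\begin{proof}
A non-empty consistent subset is a certificate. By Lemma~\ref{lem:node}, it remains to prove hardness for $\alpha$. This constraint says that every pair of nodes is joined by an $a$-edge and that every node has an outgoing $b$-edge.

Let $\phi$ be a 3CNF formula whose clauses are indexed by $j\in\mathbb Z/m\mathbb Z$. The nodes of $G$ are the pairs $(j,\ell)$ with $\ell$ a literal of clause $j$, and they all have the same data value. From $(j,\ell)$ to $(j',\ell')$ we put an $a$-edge if $\ell$ and $\ell'$ are not complementary, and a $b$-edge if $j'=j+1$.

$\Longrightarrow$) If an assignment satisfies $\phi$, the nodes whose literals are true induce a non-empty consistent subset.

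$\Longleftarrow$) A non-empty consistent subset meets every clause, as we see by following $b$-edges. Because of the $a$-edges, it has no complementary literals. Making its literals true satisfies $\phi$.
\end{proof}

\begin{theorem}\label{thm:subeasy}
If $R$ consists of positive node expressions, then $G$ has a greatest consistent subset, which is therefore its unique subset repair. It can be computed in time polynomial in $|G|+|R|$.
\end{theorem}
\begin{proof}
While some node violates a constraint in the current data-graph, delete it with its incident edges. After at most $|V_G|$ deletions the result is consistent. If a consistent $H$ is contained in the current data-graph, then by Lemma~\ref{lem:mono} no node of $H$ is a violator. Hence every consistent subset of $G$ survives all the deletions.
\end{proof}

\subsection{Superset repairs}

A superset repair need not exist, since no addition helps a node with value $c$ to satisfy $c^{\neq}$.

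\problembox{\SUP}{A data-graph $G$ and a set of constraints $R$.}{Whether $G$ has a superset repair.}

We begin with the full language. Let $A$ be a finite alphabet, and let $S$ be a finite set of rewriting rules $\ell\to r$ with $\ell,r\in A^+$. We write $x\to^*y$, and call $y$ a \emph{descendant} of $x$, if $y$ is obtained from $x$ by zero or more replacements of a factor $\ell$ by $r$ according to a rule. Put $\Sigma_e=A\sqcup\{t\}$, and let $R_S$ consist of
\begin{gather}
\dn\ell\Rightarrow\dn r\qquad\text{for each rule }\ell\to r,\label{eq:rules}\\
\dn a\Rightarrow\dn t\quad\text{for each }a\in A,\qquad\dn t.\dn t\Rightarrow\dn t,\qquad\dn t\Rightarrow\overline\epsilon.\label{eq:acyclic}
\end{gather}
The constraints \eqref{eq:acyclic} say that $t$ is a strict partial order containing all the other edges. For $w\in A^+$, let $G_w$ be the path that spells $w$: its nodes are the prefixes of $w$, including the empty one, and its edges are the triples $(x,a,xa)$. All the nodes that we construct have one common data value.

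\begin{lemma}\label{lem:rewrite}
$G_w$ has a superset repair with respect to $R_S$ if and only if $w$ has finitely many descendants.
\end{lemma}
\begin{proof}
$\Longrightarrow$) Let $H\supseteq G_w$ be consistent. The word $w$ labels a walk in $H$, so by \eqref{eq:rules} every descendant of $w$ does too. By \eqref{eq:acyclic}, no walk repeats a node. Thus all descendants have length less than $|V_H|$.

$\Longleftarrow$) Let $V$ be the finite set of prefixes of descendants of $w$. It is closed under taking prefixes. It is also closed under rewriting, since $w\to^*xz$ and $x\to^*x'$ give $w\to^*x'z$. Define $H$ on $V$ by putting, for $a\in A$, an $a$-edge from $x$ to $y$ exactly when $y\to^*xa$. Let the $t$-edges form the transitive closure of all these edges. Then $G_w\subseteq H$. We claim that for $x,y\in V$ and $u\in A^+$,
\begin{equation}\label{eq:walk}
(x,y)\in\sem{\dn u}_H\iff y\to^*xu.
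\end{equation}
For a single letter this is the definition, and we pass by induction from $u$ to $ua$. If $(x,z)\in\sem{\dn u}_H$ and $(z,y)\in\sem{\dn a}_H$, then $y\to^*za\to^*xua$. Conversely, if $y\to^*xua$, then $xu\in V$ by the two closure properties, and $z=xu$ is the required intermediate node.

Since $y\to^*x\ell$ implies $y\to^*xr$ for each rule $\ell\to r$, equivalence \eqref{eq:walk} gives \eqref{eq:rules}. For \eqref{eq:acyclic} we only have to exclude $t$-loops. By \eqref{eq:walk}, a $t$-loop at $x$ gives $x\to^*xu$ for some non-empty $u$. Then $x\to^*xu\to^*xu^2\to^*\cdots$, and all these words lie in the finite set $V$, which is impossible. So $H\models R_S$.
\end{proof}

\begin{theorem}\label{thm:undec}
There is a finite $\Sigma_e$ such that, whatever $\Sigma_n$ is, \SUP{} is undecidable for a fixed set of path expressions built from $\epsilon$ and labels by concatenation, union and complement. It is also undecidable for one fixed node expression.
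\end{theorem}
\begin{proof}
Fix a deterministic Turing machine $M$ whose halting problem is undecidable. We take its tape to be infinite to the right, and it halts when no move is possible. Let $A$ be the disjoint union of its states, its tape symbols (including the blank $\Box$), and an end marker $\rmark$. Let $S$ have the rules
\[
\begin{array}{ll}
qa\to bp&\text{if in state $q$, reading $a$, $M$ writes $b$, enters $p$ and moves right,}\\
cqa\to pcb&\text{likewise for a move to the left, for each tape symbol $c$,}\\
q\rmark\to q\Box\rmark&\text{for each state $q$.}
\end{array}
\]
For an input $s$ put $w=q_0s\rmark$, where $q_0$ is the initial state. At most one rewriting step applies to each descendant of $w$. The resulting sequence of words lists the configurations of $M$ on $s$, with a blank appended whenever the head needs it. So the sequence ends exactly when $M$ halts on $s$.

Suppose that \SUP{} were decidable for $R_S$. By Lemma~\ref{lem:rewrite} we could decide whether $w$ has finitely many descendants. If it has infinitely many, $M$ does not halt on $s$. Otherwise we follow the sequence until it ends or repeats a word. This would decide the halting problem of $M$. The second assertion follows by Lemma~\ref{lem:node}.
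\end{proof}

From now on $R$ is positive. Let $C$ be the set of values $c$ such that $c^=$ or $c^{\neq}$ occurs in $R$. A value outside $C$ is \emph{anonymous}, and so is a node that carries such a value. A map between the nodes of two data-graphs is \emph{admissible} if it sends anonymous nodes to anonymous nodes and preserves the value of every other node. We write $D$ for the data function of either data-graph.

An admissible map may spoil the witnesses of a data comparison. The remedy is to consider all admissible maps at once, and to correct the map at one node when necessary.

\begin{lemma}\label{lem:map}
Let $H$ and $K$ be data-graphs with $K$ complete. Assume that if $H$ has two distinct anonymous values, then so does $K$. For every admissible $h\colon V_H\to V_K$ and all positive $\alpha,\varphi$ that mention only values from $C$,
\[
(u,v)\in\sem\alpha_H\implies(h(u),h(v))\in\sem\alpha_K,\qquad v\in\sem\varphi_H\implies h(v)\in\sem\varphi_K.
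\]
\end{lemma}
\begin{proof}
We use induction on the expression, for all admissible $h$ simultaneously. The claim is trivial for $\epsilon$. It holds for $\_$, $\dn a$ and $\dn a^-$ because $K$ is complete, and for $c^=$ and $c^{\neq}$ because $h$ is admissible. For each operator other than a data comparison, apply $h$ to the witnessing nodes and use the induction hypothesis.

Now let $v\in\sem{\langle\alpha\bowtie\beta\rangle}_H$, with $(v,y)\in\sem\alpha_H$, $(v,z)\in\sem\beta_H$ and $D(y)\bowtie D(z)$. It suffices to find an admissible $g$ such that
\[
g(v)=h(v)\qquad\text{and}\qquad D(g(y))\bowtie D(g(z)),
\]
for then the induction hypothesis, applied to $g$, makes $g(y)$ and $g(z)$ witnesses at $h(v)$.

If $y=z$, or if one of $y,z$ has its value in $C$, take $g=h$. Otherwise $y$ and $z$ are distinct anonymous nodes, and by symmetry we may assume $z\neq v$. Let $g$ agree with $h$ except at $z$. If $\bowtie$ is $=$, put $g(z)=h(y)$. If $\bowtie$ is $\neq$, then $H$ has two anonymous values, and hence so does $K$. In that case let $g(z)$ be an anonymous node whose value differs from that of $h(y)$.
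\end{proof}

Let $F$ consist of two values outside $C\cup D(V_G)$, or of all such values if there are fewer than two. Put $P=(C\setminus D(V_G))\cup F$. Let $U$ be the complete data-graph on the nodes of $G$ together with one new node for each value in $P$. Note that
\begin{equation}\label{eq:P}
|P|\le\min(|\Sigma_n|,\,|C|+2).
\end{equation}

\begin{lemma}\label{lem:host}
If $G$ has a consistent superset, then it has one that is contained in $U$.
\end{lemma}
\begin{proof}
Let $H\supseteq G$ be consistent. Starting from $W=V_G$, add to $W$ one node of $H$ for each value of $C$ that occurs in $H$ but not in $G$. Then add nodes of $H$ with new anonymous values, one at a time, until $W$ has at least two anonymous values or has all those of $H$. Let $K\supseteq G$ be the complete data-graph on $W$, with the values of $H$.

The identity on $W$ extends to an admissible map $V_H\to W$. This map is onto, so Lemma~\ref{lem:map} gives $K\models R$. The added nodes have pairwise distinct values that do not occur in $G$, and at most two of these values are anonymous. Move the anonymous ones into $F$ by a permutation of $\Sigma_n$ that fixes $C\cup D(V_G)$ pointwise. This does not affect consistency, and afterwards $K\subseteq U$, up to the names of the added nodes.
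\end{proof}

For $G\subseteq H\subseteq U$, call $H$ \emph{viable} if some consistent $H'$ satisfies $G\subseteq H'\subseteq H$. We write $H-x$ for the result of deleting the edge $x$, or the node $x$ with its incident edges.

\begin{algorithm}[ht]
\caption{$\mathit{SupersetRepair}(G,R)$, for positive $R$}\label{alg:sup}
\begin{algorithmic}[1]
\STATE $H\leftarrow U$
\STATE \textbf{if} $H$ is not viable \textbf{then return} ``none''
\FOR{each node or edge $x$ of $U$ that is not in $G$}
\STATE \textbf{if} $x$ is still in $H$ and $H-x$ is viable \textbf{then} $H\leftarrow H-x$
\ENDFOR
\RETURN $H$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:supeasy}
For positive $R$, Algorithm~\ref{alg:sup} returns a superset repair of $G$ if there is one, and ``none'' otherwise. It runs in polynomial time if $\Sigma_n$ is finite, if $R$ is fixed, or if $R$ consists of node expressions.
\end{theorem}
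\begin{proof}
By Lemma~\ref{lem:host}, a repair exists exactly when $U$ is viable. In that case the output $H$ is viable too. Take any consistent $H'$ with $G\subseteq H'\subseteq H$. If $H'$ missed a node or edge $x$ of $H$, then $H'$ would have witnessed viability when $x$ was examined, and $x$ would have been deleted. Hence $H'=H$. So $H$ is both consistent and minimal.

The algorithm makes polynomially many viability tests. By Lemma~\ref{lem:mono}, adding edges preserves consistency. To test $H$ it is therefore enough to try its induced subsets that contain $G$, and there are at most $2^{|P|}$ of these. By \eqref{eq:P}, this number is bounded by a constant if $\Sigma_n$ is finite or $R$ is fixed. If $R$ consists of node expressions, we instead compute the greatest consistent subset of $H$ by Theorem~\ref{thm:subeasy} and check whether it contains $G$.
\end{proof}

\begin{theorem}\label{thm:suphard}
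If $\Sigma_n$ is infinite and the positive set $R$ is part of the input, then \SUP{} is NP-complete.
\end{theorem}
\begin{proof}
Membership in NP follows from Lemma~\ref{lem:host}. For hardness, let $\phi$ be a 3CNF formula. Regard the literals over its variables as distinct data values, and let $G$ be a single node with some other value. Fix $a\in\Sigma_e$. For each variable $x$, with negation $\bar x$, and each clause $\ell_1\vee\ell_2\vee\ell_3$, put into $R$ the constraints
\[
([x^{\neq}].\dn a)\cup(\dn a.[\bar x^{\neq}])\qquad\text{and}\qquad\dn a.[\ell_1^=\vee\ell_2^=\vee\ell_3^=].\dn a.
\]

$\Longrightarrow$) Given a satisfying assignment, add one node for each true literal, and add all edges. The first constraint holds because one of the values $x,\bar x$ is absent. The second holds because one of $\ell_1,\ell_2,\ell_3$ is present.

$\Longleftarrow$) In a consistent superset, a pair of nodes with values $x$ and $\bar x$ would violate the first constraint. The second constraint forces a literal of each clause to occur as a value. Making the occurring literals true satisfies $\phi$.
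\end{proof}

Theorems~\ref{thm:subhard}, \ref{thm:subeasy}, \ref{thm:undec}, \ref{thm:supeasy} and \ref{thm:suphard} give parts (a) to (e) of Theorem~\ref{thm:main}, in that order.

\section{Related Work}\label{sec:rel}

Repairs were introduced for relational databases by \citet{ABC}, and studied for graph databases without data values by \citet{BF}. The classification proved here is due to \citet{ACMPP}. Later work on preferred repairs builds on it \citep{ACPP,PCPMA}.

Several ingredients come from \citet{ACMPP}: monotony, the deletion procedure of Theorem~\ref{thm:subeasy}, the idea of searching in a complete data-graph with two spare values, and the reduction of Theorem~\ref{thm:suphard}, from which we have only removed the Kleene stars. They reach the small data-graph by first reducing the number of values and then contracting nodes. Lemma~\ref{lem:map} performs both steps together. Its use of a family of maps, modified one node at a time, is in the spirit of the existential pebble games of \citet{KV}. The loop of Algorithm~\ref{alg:sup} is the standard reduction of search to decision.

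The reduction in Theorem~\ref{thm:subhard} is the one of \citet{Karp} from satisfiability to clique, with a cycle of $b$-edges in place of the size requirement. Its node version uses path complement. The separate reduction of \citet{ACMPP} for node expressions avoids that operator, and uses node negation and data tests instead.

For undecidability, \citet{ACMPP} rely on a theorem of \citet{BF} in the case of path expressions, and on a theorem of \citet{Rud} in the case of node expressions. The connection between word constraints and rewriting is well established \citep{AV,GT,ST}. In particular, the edge relation $y\to^*xa$ in Lemma~\ref{lem:rewrite} adapts the canonical model of \citet{AV}. What we add is the restriction to prefixes of descendants, together with the acyclicity constraint. These make the existence of a finite model equivalent to the finiteness of a set of words. The simulation of Turing machines by rewriting rules goes back to \citet{Post}.

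\section{Conclusions}\label{sec:con}

Table~\ref{tab:summary} lists the results. The two substantial parts of the classification each rest on a short argument: Lemma~\ref{lem:map} for the tractable cases of superset repairs, and Lemma~\ref{lem:rewrite} for undecidability.

Two statements are stronger than their counterparts in the preprint of \citet{ACMPP}. Undecidability holds for a fixed node expression; given Lemma~\ref{lem:node}, this also follows from their theorem on path expressions. In addition, Theorem~\ref{thm:supeasy} computes a superset repair under positive node expressions, whereas the corresponding theorem there states only that existence can be decided in polynomial time.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{5.3cm}|p{5.9cm}|}
\hline
&\multicolumn{1}{c|}{Subset}&\multicolumn{1}{c|}{Superset}\\\hline
\GX&NP-complete for a fixed node or path expression, if $|\Sigma_e|\ge2$ (Th.~\ref{thm:subhard})&Undecidable for fixed path expressions or a fixed node expression, over a suitable $\Sigma_e$ (Th.~\ref{thm:undec})\\\hline
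Positive&Polynomial for node expressions (Th.~\ref{thm:subeasy}). NP-complete for a fixed path expression, if $|\Sigma_e|\ge2$ (Th.~\ref{thm:subhard})&Polynomial for finite $\Sigma_n$, fixed $R$, or node expressions (Th.~\ref{thm:supeasy}). NP-complete for infinite $\Sigma_n$ with $R$ in the input (Th.~\ref{thm:suphard})\\\hline
\end{tabular}
\caption{Complexity of set repairs of finite data-graphs. Lower bounds refer to the decision problems, and polynomial bounds to computing a repair.}
\label{tab:summary}
\end{table}

\end{document}
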